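\documentclass[sort&compress,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\kl}{\underline{k}_p}
\newcommand{\ku}{\bar{k}_p}
\newcommand{\Res}{\mathcal{E}}

\begin{document}
\begin{frontmatter}

\title{Dynamic Smooth Sliding Control with Order-Optimal Accuracy and Domain of Attraction under Fast Unmodelled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper strengthens the convergence theorem for the dynamic smooth sliding control (DSSC) of Peixoto, Serrantola and Lizarralde. We keep its averaging filter and predictor, and redesign the dynamic functions, the modulation function and the auxiliary output. The plants are minimum phase, of any relative degree $r\ge2$, with Lipschitz exogenous signals and matched uncertainties of at most quadratic growth. Without unmodelled dynamics, convergence is global, and the residual error $\mathcal O(1/\phi_b^2)$ known for $r=2$ becomes $\mathcal O(1/\phi_b^{r+1})$, where $\phi_b$ is the linear gain. Given a bound on the disturbance rate, a vanishing smoothing parameter removes this error while the control remains Lipschitz. Given the same bound, stable unmodelled dynamics or dead times of small time scale $\mu$ leave an error $\mathcal O(\mu^{r+1})$, for all initial data in a ball of radius proportional to $1/\mu$. No causal controller improves either order over this class. If the smoothing parameter is a large enough multiple of $\mu$ and the switching margin is adequate, ideal sliding occurs and the control rate has an ultimate bound independent of $\mu$.
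\end{abstract}

\begin{highlights}
\item A stability proof for a DSSC with fast unmodelled dynamics and arbitrary relative degree.
\item With a known disturbance rate bound, one controller attains the best possible orders of both accuracy and domain of attraction.
\item Smoothing of the order of the parasitic time scale prevents chattering, and much less smoothing can destabilize the origin.
\end{highlights}
\end{frontmatter}

\section{Introduction}

The super-twisting algorithm (STA) \cite{levant93} and its variable gain version \cite{vgsta} reject Lipschitz disturbances with a continuous control. Extensions exist for relative degree two \cite{nested,kamal} and for any relative degree $r$ \cite{chitour,mercado}. With ideal actuators and sensors they converge exactly, in finite time.

Parasitic dynamics make such loops chatter \cite{boiko}. For homogeneous sliding modes of order $k$ with bounded uncertainties, fast dynamics with time constant $\mu$ leave an error of order $\mu^k$ \cite{lf10,levant10}. For a sampled double integrator, Zapf et al.\ \cite{zapf} recently obtained third-order accuracy without discretization chattering, and proved this order optimal. Superlinear uncertainties raise a second issue, because input dynamics may then destroy global stability. Domains of attraction that grow as $\mu\to0$ appear in adaptive control \cite{ioannou}, and semi-global designs exist for minimum phase input dynamics \cite{praly}.

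The smooth sliding control of Hsu \cite{hsu} confines the switching to a prediction loop and sends a filtered signal to the plant. Its behaviour under unmodelled dynamics was studied further in \cite{oliveira}. Peixoto, Serrantola and Lizarralde \cite{psl} let the parameters of this scheme depend on the error, which gives the DSSC, and applied it to unmanned aerial vehicles (UAVs). Their Theorem~1 concerns $r=2$ with no unmodelled dynamics. For a large gain $\phi_b$, it states boundedness, ideal sliding after a finite time, and global exponential convergence of the error to a set of order $1/\phi_b^2$. Unmodelled dynamics are treated there by an approximate argument only, and the stability analysis is left open.

The contributions of this paper concern a redesigned DSSC, under assumptions that include the plants of \cite{psl}:
(i) without unmodelled dynamics, a global residual error of order $1/\phi_b^{r+1}$, which can be made zero if a bound on the disturbance rate is known;
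(ii) with such a bound and fast unmodelled dynamics, an error of order $\mu^{r+1}$ from initial data of size up to order $1/\mu$, or from all initial data if the uncertainty grows linearly;
(iii) ideal sliding and a $\mu$-independent ultimate bound on the control rate, when in addition the smoothing parameter and the switching margin are large enough; and
(iv) converse results for the orders of the error, of the domain and of the smoothing parameter.

Exact tracking and accuracy of order $r+1$ are, separately, familiar from homogeneous sliding modes. What is new, to our knowledge, is that one controller reaches this accuracy under unknown parasitic dynamics, without chattering, and from a domain of the largest possible order.

Several ideas are borrowed. The architecture and the regularized square root come from \cite{hsu,psl}. Nested fractional powers are used as in \cite{nested}, powers of different degrees are combined as in \cite{andrieu}, and shrinking boundary layers are classical (see \cite{chen}). The proof uses a first-exit argument in the spirit of prescribed performance control \cite{bech} and of Razumikhin's method \cite{teel}. The converse results rest on the integral constraint imposed by a right half-plane zero \cite{seron}, with an adversarial disturbance as in \cite{zapf}.

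\subsection{Notation and Terminology}

For a function $\psi(v,t)$, a prime denotes $\partial/\partial v$, and the argument $t$ is usually dropped. ``Lipschitz'' means globally Lipschitz unless qualified. Solutions are locally absolutely continuous, with $\sgn(0)=[-1,1]$. Bounds and upper limits of derivatives are understood almost everywhere. The letter $s$ is the Laplace variable or the differential operator.

\section{Problem Formulation}

Let $r\ge2$ and $x:=[y\ \dot y\ \cdots\ y^{(r-1)}]^T$. The uncertain plant is
\begin{align}
\dot\eta&=A_\eta\eta+B_\eta x,\label{eq:p1}\\
y^{(r)}&=-a_p^Tx-C_\eta\eta+k_p(t)\,[u_p+d(x,t)],\label{eq:p2}
\end{align}
with scalar input $u_p$, scalar output $y$ and unmeasured state $\eta$. The disturbance $d$ is continuous in $x$ and measurable in $t$. For a reference $y_m$, with corresponding vector $x_m$, set
\[
e:=y-y_m,\qquad e_i:=e^{(i-1)},\qquad \mathbf e:=x-x_m .
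\]
The controller reads signals $e_1^f,\dots,e_r^f$ and produces a command $u$. These are linked to the plant by unknown parasitic blocks:
\begin{equation}
u_p=H_0u,\qquad e_i^f=H_ie_i\quad(1\le i\le r).\label{eq:p3}
\end{equation}

\subsection{Control Objective}

We seek a continuous command that keeps the loop signals bounded and makes $e$ ultimately as small as the parasitic blocks permit, from as many initial conditions as they permit. By absence of chattering we mean that $|\dot u|$ has an ultimate bound that is independent of the parasitic time scale and vanishes for constant exogenous signals.

\subsection{Main Assumptions}

\begin{description}
\item[(A0)] The gain $k_p$ is Lipschitz and $0<\kl\le k_p(t)\le\ku$. Also $\|a_p\|,\|B_\eta\|,\|C_\eta\|\le k_0$ and $\|\ee^{A_\eta t}\|\le k_0\ee^{-2\lambda t}$ for $t\ge0$, with $\lambda\in(0,1]$.
\item[(A1)] The signals $y_m,\dots,y_m^{(r)}$ and $d(x_m(t),t)$ are bounded and Lipschitz.
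\item[(A2)] For some $q\in\{0,1\}$ and all $x,t$,
\[
|d(x,t)-d(x_m(t),t)|\le k_0\left(\|\mathbf e\|+q\|\mathbf e\|^2\right).
\]
\item[(A3)] Either $\mu=0$ and every $H_i$ is the identity, or $\mu>0$ and
\[
(H_iv)(t)=\int_{[0,\infty)}v(\max\{t-\mu\tau,0\})\,\mathsf m_i(d\tau)+p_i(t).
\]
Here $\mathsf m_i$ is a signed measure of total mass one with $\int \ee^{\tau}|\mathsf m_i|(d\tau)\le g$, where $g\ge1$. The free responses $p_i$ are measurable, with $|p_i(t)|\le\bar p\,\ee^{-t/\mu}$. For $i\ge1$ they are locally Lipschitz, with $\dot p_i=\mathcal O(\ee^{-t/\mu})$. If $\mu=0$, put $\bar p=0$.
\end{description}
The numbers $r,\kl,\ku,k_0,\lambda,q,g$ are known, and we call them the \emph{data}.

\begin{rmk}{\bf (The Plants of \cite{psl})}
Take $r=2$, $\mu=0$ and $k_p$ constant. In \cite{psl}, $d=d_1+d_2+d_3$, where
\[
|d_1|\le(k_{d1}|y|+k_{d2}|\dot y|+k_{d3})\,|\dot e+l_0e|,
\]
$d_2(y,t)$ is Lipschitz in $y$, and $d_3$ depends only on $t$. This gives (A2). Assumption (A1) follows from the bounds imposed there on $d$, $\partial d_2/\partial t$ and $\dot d_3$, and from the bounds on $y_m$ and its first three derivatives used in that proof. The nominal control of \cite{psl} is optional, and we set it to zero.
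\end{rmk}

\begin{rmk}{\bf (Admissible Parasitic Blocks)}
Assumption (A3) covers dead times up to $\mu$. It also covers every proper rational $G(\mu s)$ with $G(0)=1$ and the poles of $G$ in $\operatorname{Re}s<-1$. After rescaling $\mu$, this includes the unmodelled dynamics of \cite[Section~5.2]{psl}.

The lead filters $e_i^f=s^{i-1}e/(\tau_fs+1)^{r-1}$ with $0<\tau_f\le\mu/2$ are covered too, so it is enough to measure $e$. Their initial peaking counts in $\bar p$. For $r=2$ there is none if $e_1^f=e$ and $e_2^f(0)=0$, since then $p_2=-\dot e(0)\ee^{-t/\tau_f}$. Note that the measurement blocks act on the error, and not on $y$ alone.
\end{rmk}

\subsection{Error Dynamics}

Let $\dot\eta_m=A_\eta\eta_m+B_\eta x_m$ with $\eta_m(0)=-A_\eta^{-1}B_\eta x_m(0)$, and put $\tilde\eta:=\eta-\eta_m$. Define the exogenous signal
\[
f(t):=d(x_m,t)-\big(a_p^Tx_m+C_\eta\eta_m+y_m^{(r)}\big)/k_p .
\]
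By (A0) and (A1), $f$ is bounded and has a Lipschitz constant $L\ge0$, called the \emph{disturbance rate}. The errors obey
\begin{equation}
\dot{\tilde\eta}=A_\eta\tilde\eta+B_\eta\mathbf e,\qquad
\dot e_i=e_{i+1}\ \ (i<r),\qquad
\dot e_r=k_p[u_p+f+\beta],\label{eq:err}
\end{equation}
where, with $k_1:=k_0(1+1/\kl)$,
\begin{equation}
|\beta|\le k_1(\|\mathbf e\|+\|\tilde\eta\|)+k_0q\|\mathbf e\|^2.\label{eq:beta}
\end{equation}

\section{The Redesigned Dynamic Smooth Sliding Control}

Given an auxiliary output $\sigma$, the DSSC of \cite{psl} consists of an averaging filter, a predictor and a relay:
\begin{align}
u&=-u_0^{av}, & \tau_{av}\dot u_0^{av}&=-u_0^{av}+u_0,\label{eq:c1}\\
\dot{\hat\sigma}&=-\hat\sigma/\tau_m+k_o(u_0-u_0^{av}), & u_0&=\varrho\sgn(\tilde\sigma),\quad\tilde\sigma:=\sigma-\hat\sigma.\label{eq:c2}
\end{align}
We retain these equations and choose $\sigma$, $\tau_{av}$, $\tau_m$ and $\varrho$ anew.

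\subsection{Choice of the Dynamic Functions}

The \emph{smoothing parameter} is a $C^1$ function $\delta(t)>0$, possibly constant, with
\begin{equation}
-\frac{\lambda}{2r}\,\delta\le\dot\delta\le0.\label{eq:delta}
\end{equation}
For $1\le i\le r$, let $n_i:=r+2-i$, $l_i:=\ell^{\,r-i}$ and
\[
h_i(v,t):=\phi_b+\frac1{\delta(t)+(|v|/\phi_a^2)^{1/n_i}} .
\]
Define
\[
\psi_i(v):=l_i\,v\,h_i(v)\quad(i<r),\qquad
\phi(v)=\psi_r(v):=v\,h_r(v)+\phi_c\,v|v| .
\]
For $\phi_c=0$, $\phi$ is the function $\hat\phi_1$ of \cite{psl}, with $\phi_a\delta$ in place of $\delta$. The auxiliary output is
\begin{equation}
\sigma:=\sigma_r,\qquad\sigma_1:=e_1^f,\qquad\sigma_{i+1}:=e_{i+1}^f+\psi_i(\sigma_i).\label{eq:c3}
\end{equation}
With a constant $k_o>0$ and a constant \emph{switching margin} $\delta_\varrho>0$, set
\begin{gather}
\frac1{k_o\tau_{av}}:=\phi'(\hat\sigma),\qquad
\frac1{\tau_m}:=\frac1{\hat\sigma}\left[\kappa\phi(\hat\sigma)+\frac{\partial_t\phi(\hat\sigma)}{\phi'(\hat\sigma)}\right],\label{eq:c4}\\
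k_o\varrho:=k_o|u_0^{av}|+|\hat\sigma|/\tau_m+N|\phi(\tilde\sigma)|+\delta_\varrho.\label{eq:c5}
\end{gather}
After extension by continuity to $\hat\sigma=0$, both $\tau_{av}$ and $\tau_m$ are positive and continuous. No norm observer for $\eta$ is needed. The constants $\kappa,N,\phi_c,\ell$ are given in Table~\ref{tab}. They are chosen for ease of checking and are very conservative.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|p{11.6cm}}
Step & Choice\\ \hline
1 & $\epsilon:=2^{-13}\kl/\ku$, \quad $\kappa:=\min\{1,\epsilon\kl/1024\}$, \quad $C_0:=256/\kappa$.\\
2 & $\nu:=(\epsilon/(1024g))^2$, \quad $C_1:=25g\ku+5$, \quad $N:=4(C_1+1)/\nu^2$,\newline $\phi_c:=256r^2k_0q/\epsilon$.\\
3 & $\theta\in(0,\epsilon\kl/8]$ so small that $\theta_1:=\theta$ and $\theta_{i+1}:=2\theta+48\sqrt{\theta_i}$ satisfy $\theta_i\le\nu/2$ for $i\le r$; \quad $\ell:=\theta^3/1080$.\\
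4 & $\Lambda:=2^{r+2}$,\newline $\Omega_*:=1+\max\{2(3+\Lambda)/\theta,\ 64(1+\Lambda)/\kappa,\ 128rk_1(1+k_0^2/\lambda)/\epsilon\}$,\newline $\phi_b^*:=3\Omega_*/\ell^{\,r-1}$.\\
5 & $\gamma\in(0,1]$ with $gC_1\gamma\le\theta/2$ and $16g\sqrt{C_1\gamma}+17g\gamma\le\epsilon/32$.\\
6 & $M:=\max\{9/\theta^2,\ 32(1+k_0k_1)/\epsilon\}$,\newline $K:=\max\{M^{2^r},\ 4/\gamma,\ 128/\kappa\}$, \quad $c:=\gamma/(2+2\sqrt{K\phi_c})$.\\ \hline
\end{tabular}
\caption{Control parameters and analysis constants, all determined by the data. The free parameters are $\phi_a,k_o,\delta_\varrho>0$, $\phi_b\ge\phi_b^*$ and $\delta(\cdot)$.}
\label{tab}
\end{table}

Apart from the relay, the right-hand side of the closed loop is a Carath\'eodory functional of the past state, bounded on bounded sets. Local solutions therefore exist, by the usual approximation of the relay with saturations and the Arzel\`a--Ascoli theorem. They can be continued while they stay bounded. Uniqueness is not used.

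\subsection{Predictor Dynamics and Synthesized Controller}

From (\ref{eq:c2}) and (\ref{eq:c5}),
\begin{equation}
\sgn(\tilde\sigma)\,\dot{\hat\sigma}\ge N|\phi(\tilde\sigma)|+\delta_\varrho\qquad\text{whenever }\tilde\sigma\ne0.\label{eq:reach}
\end{equation}
Eliminating $u_0$ from (\ref{eq:c1})--(\ref{eq:c2}) gives $\dot u_0^{av}=\phi'(\hat\sigma)(\dot{\hat\sigma}+\hat\sigma/\tau_m)$. With $\xi:=u_0^{av}-\phi(\hat\sigma)$ and $\phi_2:=\phi\phi'$, this becomes
\begin{equation}
u=-\phi(\hat\sigma)-\xi,\qquad\dot\xi=\kappa\phi_2(\hat\sigma).\label{eq:syn}
\end{equation}
Because the dynamic functions are evaluated at $\hat\sigma$, the regularized STA law (\ref{eq:syn}) holds at all times, whether or not the predictor is sliding.

\section{Closed-Loop Convergence Results}

Let $\rho_0>0$ be any upper bound for the initial data
\[
|e_i(0)|\ (1\le i\le r),\quad\|\tilde\eta(0)\|,\quad|\hat\sigma(0)|,\quad|u(0)+f(0)|,\quad\bar p .
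\]
Put $R:=(\psi_r\circ\dots\circ\psi_1)(\rho_0)$, evaluated at $t=0$, and $\omega(t):=\phi_b+1/\delta(t)$. Define
\[
\omega_L:=\begin{cases}\omega,&\phi_a^2\ge C_0L,\\ \phi_b,&\text{otherwise},\end{cases}
\qquad
\chi:=\begin{cases}0,&\mu\le c\inf_t\delta(t),\\ 1,&\text{otherwise}.\end{cases}
\]
The residual radii are
\[
\Res_j(t):=\frac{L}{\omega_L(t)^{\,r+1-j}}+\chi\,\phi_a^2\,(\delta(t)+\mu)^{r+1-j},\qquad 0\le j\le r .
\]

\begin{thm}\label{thm:main}
Let the plant (\ref{eq:p1})--(\ref{eq:p3}) satisfy (A0)--(A3). Apply the DSSC (\ref{eq:c1})--(\ref{eq:c5}) with the parameters of Table~\ref{tab}, any $\phi_a,k_o,\delta_\varrho>0$ and any $\phi_b\ge\phi_b^*$. Suppose that
\begin{equation}
\mu\Big[\phi_b+q\sqrt{R+L+\phi_a^2}\,\Big]\le c,\label{eq:cond}
\end{equation}
which is no restriction when $\mu=0$. Then every maximal solution has the following properties, with a constant $C$ that depends only on the data.
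\begin{enumerate}
\item[(a)] It exists for all $t\ge0$, the signals $x,\eta,\sigma,\hat\sigma,u,u_p,u_0$ are bounded, and
\begin{equation}
|e^{(j)}(t)|\le C\left[\Res_j(t)+R\,\ee^{-\lambda t}\right],\qquad0\le j\le r.\label{eq:main}
\end{equation}
\item[(b)] If $\delta_\varrho>C\limsup_{t\to\infty}\omega^{r-1}\Res_1$, then $\tilde\sigma\equiv0$ after a finite time.
\item[(c)] If $\chi=0$, $\phi_a^2\ge C_0L$ and $\delta_\varrho>C\lim_{t\to\infty}L/\omega$, then (b) applies, $u$ is Lipschitz on $[0,\infty)$, and
\begin{equation}
\limsup_{t\to\infty}|\dot u(t)|\le CL(1+qL).\label{eq:rate}
\end{equation}
\end{enumerate}
\end{thm}

The proof is in \ref{ap:main}. It encloses the errors, the predictor and the integral state in a shrinking box. Inside the box the parasitic blocks cause only small relative errors, and no face can then be reached. Sliding is deduced afterwards from the size of the box.

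\begin{rmk}{\bf (Comparison with Theorem 1 of \cite{psl})}
Let $r=2$, $\mu=0$ and $\delta$ be constant. For all initial conditions and any $\phi_a>0$,
\[
|e(t)|\le CL/\phi_b^3+CR\,\ee^{-\lambda t}.
\]
Since $\omega\Res_1\le\omega L/\phi_b^2\to0$ as $\phi_b\to\infty$, any given $\delta_\varrho>0$ yields sliding for large $\phi_b$. The redesigned controller thus has the properties stated in \cite{psl}, with exponent three instead of two. If $\phi_a^2\ge C_0L$, the residual error is at most $CL\delta^3$, so it can be reduced at will with $\phi_b$ fixed.
\end{rmk}

\begin{rmk}{\bf (Exact Tracking)}
Let $\mu=0$, $\phi_a^2\ge C_0L$ and $\delta(t)=\delta(0)\ee^{-\lambda t/(2r)}$. Then $e,\dots,e^{(r)}$ tend to zero exponentially from every initial condition. Any $\delta_\varrho>0$ gives ideal sliding, and $u$ is bounded and Lipschitz. The price is that $\tau_{av}$ and $\tau_m$ are not bounded away from zero.
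\end{rmk}

\begin{rmk}{\bf (Domain of Attraction)}\label{rmk:dom}
Fix $\phi_a$ and $\phi_b$. If $q=0$, the result is global for every $\mu\le c/\phi_b$. Let $q=1$. Since $vh_i(v)\le(\phi_b+1)v+\phi_a^2$ for $v\ge0$, we have $R\le C'(1+\rho_0)^2$ with $C'$ independent of $\delta$. Hence there are $\mu_0,c'>0$, independent of $\delta$, such that (\ref{eq:cond}) holds whenever $\mu\le\mu_0$ and $\mu\rho_0\le c'$.
\end{rmk}

\begin{rmk}{\bf (Accuracy and Chattering)}\label{rmk:acc}
Let $\mu>0$, $\phi_a^2\ge C_0L$, and let (\ref{eq:cond}) hold. The choice $\delta=\mu/c$ gives
\[
\limsup_{t\to\infty}|e^{(j)}|=\mathcal O(L\mu^{r+1-j}).
\]
If $\delta_\varrho>CL\delta$, it also gives ideal sliding and (\ref{eq:rate}). For $L=0$, both $e$ and $\dot u$ then tend to zero despite the parasitic blocks.

When $\mu$ is unknown, a vanishing $\delta(t)$ still gives the ultimate bound $\mathcal O(\phi_a^2\mu^{r+1-j})$. In that case neither sliding nor (\ref{eq:rate}) is claimed.
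\end{rmk}

\section{Limits Imposed by the Unmodelled Dynamics}

One actuator suffices to show that the orders in Remarks~\ref{rmk:dom} and~\ref{rmk:acc} are the best possible over the class considered. Take $y_m=0$, ideal measurements, and
\begin{equation}
y^{(r)}=u_p+d,\qquad u_p=G(\mu s)u,\qquad G(s):=\frac{1-s}{(1+s/2)^2}.\label{eq:ex}
\end{equation}
This actuator satisfies (A3) with $g$ independent of $\mu$.

\begin{thm}\label{thm:low}
Consider (\ref{eq:ex}) with $\mu>0$.
\begin{enumerate}
\item[(a)] Fix $L>0$, $0\le j\le r-1$ and the initial state. Take any deterministic causal controller that keeps $u$ and $x$ bounded for every bounded $d=d(t)$ with Lipschitz constant $L$. It may use the model, the full state and the past of $d$. Then one such $d$ gives
\[
\limsup_{t\to\infty}|e^{(j)}(t)|\ge L\mu^{r+1-j}/3 .
\]
\item[(b)] Let $d=(y^{(r-1)})^2$, with the actuator initially at rest. If $y^{(r-1)}(0)>1/(4\mu)$, no bounded command keeps $x$ bounded on $[0,\infty)$.
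\item[(c)] Let $d=0$ and apply the DSSC with constant $\delta$. If $\mu/\delta$ exceeds a constant depending only on $r,\ell,\kappa$, the origin of the closed loop is unstable.
\end{enumerate}
\end{thm}

The proof is in \ref{ap:low}.

\section{Conclusion}

With new dynamic functions and a nested auxiliary output, the DSSC tracks more accurately than was guaranteed in \cite{psl}, applies to any relative degree $r\ge2$, and tolerates fast unmodelled dynamics. Under (A0)--(A3), with a known bound on the disturbance rate, its error and its domain of attraction have optimal orders in the parasitic time scale. These results concern the redesigned controller, and not the gains tabulated in \cite{psl}. Less conservative constants, measurement noise and flight tests remain to be addressed.

\begin{thebibliography}{99}
\bibitem{levant93} A. Levant, Sliding order and sliding accuracy in sliding mode control, Int. J. Control 58 (1993) 1247--1263.
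\bibitem{vgsta} T. Gonzalez, J.A. Moreno, L. Fridman, Variable gain super-twisting sliding mode control, IEEE Trans. Automat. Control 57 (2012) 2100--2105.
\bibitem{nested} L. Fridman, J.A. Moreno, B. Bandyopadhyay, S. Kamal, A. Chalanga, Continuous nested algorithms: the fifth generation of sliding mode controllers, in: Recent Advances in Sliding Modes, Springer, 2015, 5--35.
\bibitem{kamal} S. Kamal, J.A. Moreno, A. Chalanga, B. Bandyopadhyay, L. Fridman, Continuous terminal sliding-mode controller, Automatica 69 (2016) 308--314.
\bibitem{chitour} Y. Chitour, M. Harmouche, S. Laghrouche, Higher order super-twisting algorithm for perturbed chains of integrators of arbitrary order, arXiv:1507.07893 (2015).
\bibitem{mercado} A. Mercado-Uribe, J.A. Moreno, Discontinuous integral action for arbitrary relative degree in sliding-mode control, Automatica 118 (2020) 109018.
\bibitem{boiko} I. Boiko, L. Fridman, Analysis of chattering in continuous sliding-mode controllers, IEEE Trans. Automat. Control 50 (2005) 1442--1446.
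\bibitem{lf10} A. Levant, L. Fridman, Accuracy of homogeneous sliding modes in the presence of fast actuators, IEEE Trans. Automat. Control 55 (2010) 810--814.
\bibitem{levant10} A. Levant, Chattering analysis, IEEE Trans. Automat. Control 55 (2010) 1380--1389.
\bibitem{zapf} M. Zapf, B. Andritsch, L. Fridman, M. Horn, Implicit discretization of PID-like sliding-mode control with third-order output accuracy, arXiv:2611.17863 (2026).
\bibitem{ioannou} P.A. Ioannou, P.V. Kokotovi\'c, Robust redesign of adaptive control, IEEE Trans. Automat. Control 29 (1984) 202--211.
\bibitem{praly} L. Praly, Z.-P. Jiang, Semiglobal stabilization in the presence of minimum-phase dynamic input uncertainties, in: Proc. IFAC NOLCOS, 1998.
\bibitem{hsu} L. Hsu, Smooth sliding control of uncertain systems based on a prediction error, Int. J. Robust Nonlinear Control 7 (1997) 353--372.
\bibitem{oliveira} T.R. Oliveira, L. Hsu, E.V.L. Nunes, Smooth sliding control to overcome chattering arising in classical SMC and super-twisting algorithm in the presence of unmodeled dynamics, J. Franklin Inst. 359 (2022).
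\bibitem{psl} A.J. Peixoto, W.G. Serrantola, F. Lizarralde, Dynamic smooth sliding control applied to UAV trajectory tracking, arXiv:2310.14128 (2023).
\bibitem{andrieu} V. Andrieu, L. Praly, A. Astolfi, Homogeneous approximation, recursive observer design, and output feedback, SIAM J. Control Optim. 47 (2008) 1814--1850.
\bibitem{chen} M.-S. Chen, Y.-R. Hwang, M. Tomizuka, A state-dependent boundary layer design for sliding mode control, IEEE Trans. Automat. Control 47 (2002) 1677--1681.
\bibitem{bech} C.P. Bechlioulis, G.A. Rovithakis, A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems, Automatica 50 (2014) 1217--1226.
\bibitem{teel} A.R. Teel, Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem, IEEE Trans. Automat. Control 43 (1998) 960--964.
\bibitem{seron} M.M. Seron, J.H. Braslavsky, G.C. Goodwin, Fundamental Limitations in Filtering and Control, Springer, 1997.
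\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

Throughout, $C$ denotes constants that depend only on the data. Define the envelopes
\[
E=X_{r+1}:=K\left[L/\omega_L+\chi\phi_a^2\mu+R\,\ee^{-\lambda t}\right],
\]
\[
\phi(X_r)=E,\qquad\psi_i(X_i)=3X_{i+1}\quad(i<r).
\]
Write $S:=X_r$, $\Omega_i:=X_{i+1}/X_i$ and $\Omega:=\Omega_r=E/S$. The next two lemmas do not involve the closed-loop solution, and are proved in \ref{ap:aux}.

\begin{lem}\label{lem:psi}
Each $\psi=\psi_i$ is $C^1$ in $(v,t)$, odd in $v$, and an increasing bijection of $\mathbb R$. For $v,X>0$ and $0<a\le1$,
\begin{gather}
\tfrac12\le v\psi'(v)/\psi(v)\le2,\qquad0\le\partial_t\psi(v)\le\psi(v),\label{eq:P1}\\
a^2\psi(v)\le\psi(av)\le a^{1/2}\psi(v),\label{eq:P2}\\
|\psi(v_1)-\psi(v_2)|\le16\,\psi(X)\sqrt{|v_1-v_2|/X}\qquad(|v_1|,|v_2|\le2X).\label{eq:P3}
\end{gather}
Moreover, $|\phi_2(v)|\le16\Omega E$ for $|v|\le2S$. If also $\phi(v)\ge E/2$, then $\phi_2(v)\ge\Omega E/16$.
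\end{lem}

\begin{lem}\label{lem:env}
Under the hypotheses of Theorem~\ref{thm:main}, the $X_i$ are positive and $C^1$, and:
\begin{enumerate}
\item[(i)] $-\lambda E\le\dot E\le0$, $-\Lambda X_i\le\dot X_i\le0$ and $|\dot\Omega|\le\Lambda\Omega$;
\item[(ii)] $\Omega_i\ge\Omega_*$ for $i\le r$, and $\Omega_i\le2\ell\,\Omega_{i+1}$ for $i<r$;
\item[(iii)] $L\le\kappa\Omega E/64$ and $\mu\Omega\le\gamma$;
\item[(iv)] $X_i(0)\ge M\rho_0$ for $i\le r+1$;
\item[(v)] $X_{j+1}\le C(\Res_j+R\,\ee^{-\lambda t})$ for $0\le j\le r$.
\end{enumerate}
\end{lem}

In particular, $X_1\le\dots\le X_{r+1}$, $\Omega_i\le\Omega$, $\mu\le\gamma$ and $\mu\Lambda\le1/2$.

\medskip\noindent{\bf Part A: Boundedness and Tracking Error}\medskip

The slopes of the $\psi_i$ near zero are not bounded uniformly in $\delta$. For the analysis we therefore insert a dead zone. Put $\alpha_0:=0$ and, recursively,
\[
\zeta_i:=e_i+\alpha_{i-1}\quad(i\le r),
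\]
\[
\alpha_i:=\sgn(\zeta_i)\max\{|\psi_i(\zeta_i)|-\theta X_{i+1},\,0\}\quad(i<r).
\]
Put also $z:=f-\xi$ and $w:=z-128\kappa\Omega\zeta_r/\kl$. We claim that, throughout the interval of existence,
\begin{equation}
|\zeta_i|<X_i\ \ (1\le i\le r),\qquad|\zeta_r-\hat\sigma|<\nu S,\qquad|w|<(1-\epsilon)E.\label{eq:box}
\end{equation}
Note that $|\zeta_r|\le S$ implies $|z-w|\le\epsilon E/8$, by the choice of $\kappa$.

\emph{Step 1: the initial time.}
At $t=0$, Lemma~\ref{lem:env}(iv) and (\ref{eq:P2}) give $|\psi_i(e_i)|\le3M^{-1/2}X_{i+1}\le\theta X_{i+1}$ for $i<r$. By induction, $\alpha_i=0$ and $\zeta_i=e_i$. Hence $|\zeta_i|\le X_i/M$ and $|\zeta_r-\hat\sigma|\le2S/M<\nu S$. Since $z=f+u+\phi(\hat\sigma)$,
\[
|w|\le(M^{-1}+M^{-1/2}+\epsilon/8)E<E/2 .
\]
So (\ref{eq:box}) holds at $t=0$. Suppose it first fails at $t_1>0$. Steps 2 to 4 concern $[0,t_1]$, where it holds with non-strict inequalities.

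\emph{Step 2: plant terms.}
We have $|\alpha_i|\le3X_{i+1}$, so $|e_i|\le4X_i$. We show by induction that
\begin{equation}
|\dot\alpha_i|\le\theta X_{i+2},\qquad0\le i<r.\label{eq:alpha}
\end{equation}
The bound for $i-1$ gives $|\dot\zeta_i|\le5X_{i+1}$. Almost everywhere on $\{\alpha_i=0\}$ we have $\dot\alpha_i=0$. Elsewhere, (\ref{eq:P2}) gives $|\zeta_i|\ge(\theta/3)^2X_i$, and then (\ref{eq:P1}) gives $\psi_i'(\zeta_i)\le54\Omega_i/\theta^2$. Therefore
\[
|\dot\alpha_i|\le\Big[\frac{270\Omega_i}{\theta^2}+3+\Lambda\Big]X_{i+1}
\le\Big[\frac{540\ell}{\theta^2}+\frac{3+\Lambda}{\Omega_*}\Big]X_{i+2}\le\theta X_{i+2}.
\]

Next, $\|\mathbf e\|\le4rS\le4rE/\Omega_*$. Variation of constants and $\dot E\ge-\lambda E$ give
\[
\|\tilde\eta\|\le\Big[\frac{k_0}M+\frac{4rk_0^2}{\lambda\Omega_*}\Big]E .
\]
Also $k_0q\|\mathbf e\|^2\le\epsilon\phi_cS^2/16\le\epsilon E/16$. By (\ref{eq:beta}) and Table~\ref{tab},
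\begin{equation}
|\beta|\le\epsilon E/8.\label{eq:betas}
\end{equation}
Finally, (\ref{eq:P3}) and Lemma~\ref{lem:psi} give
\begin{equation}
|\phi(\hat\sigma)-\phi(\zeta_r)|\le\frac{\epsilon E}{64g},\qquad|\phi(\hat\sigma)|\le2E,\qquad|\dot\xi|\le16\Omega E.\label{eq:phis}
\end{equation}

\emph{Step 3: parasitic blocks.}
We prove that, for $1\le i\le r$,
\begin{gather}
|\dot e_i|,\ |\dot\zeta_i|\le C_1X_{i+1},\label{eq:speed}\\
|u_p-u|\le\epsilon E/8,\qquad|e_i^f-e_i|\le\theta X_i.\label{eq:par}
\end{gather}
Let $\mu>0$, $0\le t'\le t$ and $\Delta:=t-t'$. Assumption (A3) implies
\begin{equation}
|(H_iv)(t)-v(t)|\le g\sup_{t'}\ee^{-\Delta/\mu}|v(t')-v(t)|+\rho_0\ee^{-t/\mu}.\label{eq:H}
\end{equation}
We use (\ref{eq:H}) together with
\[
X_i(t')\le\ee^{\Delta/(2\mu)}X_i(t),\qquad\rho_0\ee^{-t/\mu}\le X_i(t)/M,
\]
and with $(\Delta/\mu)^a\ee^{-\Delta/(2\mu)}\le1$ for $a\in\{0,\frac12,1\}$.

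By (\ref{eq:syn}), (\ref{eq:phis}) and $\Omega\le\gamma/\mu$,
\[
|u(t')-u(t)|\le(4+16\gamma\Delta/\mu)E(t').
\]
Hence $|u_p-u|\le21gE$, a bound that is trivial for $\mu=0$. Now
\begin{equation}
\dot e_r=k_p\left[z-\phi(\hat\sigma)+\beta+(u_p-u)\right]\label{eq:er}
\end{equation}
and $|z|\le E$, so $|\dot e_r|\le25g\ku E$. Together with Step 2, this proves (\ref{eq:speed}) for all $\mu\ge0$.

For $\mu=0$, (\ref{eq:par}) is trivial. For $\mu>0$ we refine the estimate of the increments of $u$. By (\ref{eq:speed}),
\[
|\zeta_r(t')-\zeta_r(t)|\le C_1\Delta E(t')\le C_1\gamma(\Delta/\mu)S(t').
\]
Apply (\ref{eq:P3}) at time $t'$ with $X=S(t')$, and use (\ref{eq:P1}) for the change of the time argument. This yields
\[
|\phi(\zeta_r(t'),t')-\phi(\zeta_r(t),t)|\le\big[16\sqrt{C_1\gamma\Delta/\mu}+\Delta\big]E(t').
\]
With (\ref{eq:phis}) and $\mu\le\gamma$, we obtain
\[
|u(t')-u(t)|\le\Big[\frac{\epsilon}{32g}+16\sqrt{C_1\gamma\Delta/\mu}+17\gamma\Delta/\mu\Big]E(t').
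\]
Thus (\ref{eq:H}) gives
\[
|u_p-u|\le\Big[\frac\epsilon{32}+16g\sqrt{C_1\gamma}+17g\gamma+\frac1M\Big]E\le\frac{\epsilon E}8 .
\]
Likewise, (\ref{eq:speed}) and (\ref{eq:H}) give
\[
|e_i^f-e_i|\le gC_1\mu X_{i+1}+X_i/M\le(gC_1\gamma+1/M)X_i\le\theta X_i .
\]

\emph{Step 4: the auxiliary output.}
We have $|\sigma_1-\zeta_1|\le\theta_1X_1$ and
\[
\sigma_{i+1}-\zeta_{i+1}=[e_{i+1}^f-e_{i+1}]+[\psi_i(\sigma_i)-\psi_i(\zeta_i)]+[\psi_i(\zeta_i)-\alpha_i].
\]
By (\ref{eq:par}), (\ref{eq:P3}) and induction,
\begin{equation}
|\sigma_i-\zeta_i|\le\theta_iX_i\le\nu X_i/2,\qquad1\le i\le r.\label{eq:sig}
\end{equation}
Moreover, (\ref{eq:er}) gives
\begin{equation}
\dot\zeta_r=k_p[w-\phi(\hat\sigma)+D],\qquad|D|\le\epsilon E/2.\label{eq:zr}
\end{equation}
Indeed, $D=(z-w)+\beta+(u_p-u)+\dot\alpha_{r-1}/k_p$, and each of these four terms is at most $\epsilon E/8$ in modulus.

\emph{Step 5: no face is reached.}
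At $t_1$, one of the quantities $v$ in (\ref{eq:box}) equals $\pm B$, where $B$ is its bound. All estimates are symmetric, so we take the plus sign. In each case we find a continuous $F$ such that $\dot v\le F$ just before $t_1$ and $F(t_1)<\dot B(t_1)$. Then $v-B$ decreases just before $t_1$. This is impossible, because $v-B$ is negative there and zero at $t_1$.

\begin{itemize}
\item \emph{Case $\zeta_i=X_i$, $i<r$.} Here
\[
\dot\zeta_i=\zeta_{i+1}-\alpha_i+\dot\alpha_{i-1}\le F:=2X_{i+1}-\psi_i(\zeta_i).
\]
At $t_1$, $F=-\Omega_iX_i<-\Lambda X_i\le\dot X_i$.

\item \emph{Case $\zeta_r=S$.} Take $F:=k_p[w-\phi(\hat\sigma)+\epsilon E/2]$. At $t_1$, (\ref{eq:phis}) gives $\phi(\hat\sigma)\ge(1-\epsilon/4)E$. Hence $F\le-\kl\epsilon\Omega S/4<-\Lambda S\le\dot S$.

\item \emph{Case $\zeta_r-\hat\sigma=\nu S$.} By (\ref{eq:sig}), $\tilde\sigma\ge\nu S/2$ at $t_1$, so $\tilde\sigma>0$ nearby. By (\ref{eq:reach}) and (\ref{eq:speed}), we may take $F:=C_1E-N\phi(\tilde\sigma)$. At $t_1$, (\ref{eq:P2}) gives $\phi(\tilde\sigma)\ge\nu^2E/4$. Hence $F\le-\Omega S<\nu\dot S$.

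\item \emph{Case $w=(1-\epsilon)E$.} Put $Y:=w-\phi(\hat\sigma)-\epsilon E/2$. From (\ref{eq:syn}), (\ref{eq:zr}) and $|\dot\Omega|\le\Lambda\Omega$,
\[
\dot w\le F:=L+\Lambda E-\kappa\left[\phi_2(\hat\sigma)+128\,\Omega\,(k_p/\kl)\,Y\right].
\]
We evaluate the bracket at $t_1$ using Lemma~\ref{lem:psi}. If $\phi(\hat\sigma)\le E/2$, then $Y\ge E/4$, and the bracket is at least $(32-16)\Omega E$. Otherwise $E/2<\phi(\hat\sigma)\le(1+\epsilon/4)E$. Then $Y\ge-2\epsilon E$, and the bracket is at least
\[
\left(1/16-256\,\epsilon\,\ku/\kl\right)\Omega E=\Omega E/32 .
\]
In both cases, Lemma~\ref{lem:env}(iii) gives
\[
F\le(\Lambda-\kappa\Omega/64)E<-E\le(1-\epsilon)\dot E .
\]
\end{itemize}
This proves (\ref{eq:box}). The estimates of Steps 2 to 4 therefore hold on the whole interval of existence.

\emph{Step 6: conclusion of (a).}
The envelopes, $x_m$, $\eta_m$ and $f$ are bounded. Hence so are $x$, $\eta$, $\sigma$, $\hat\sigma$, $u=z-f-\phi(\hat\sigma)$ and $u_p$. By (\ref{eq:P1}), $|\hat\sigma|/\tau_m\le2E+2|\hat\sigma|$. Also $|\phi(\tilde\sigma)|\le E$, so $\varrho$ and $u_0$ are bounded. Since $\delta$ has a positive lower bound on each finite interval, the solution extends to $[0,\infty)$. Finally, (\ref{eq:main}) follows from $|e_i|\le4X_i$, (\ref{eq:speed}) and Lemma~\ref{lem:env}(v).

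\medskip\noindent{\bf Part B: Sliding Mode and Control Rate}\medskip

By (\ref{eq:delta}), $\omega(t)\le\omega(0)\ee^{\lambda t/(2r)}$. Thus $\omega^{r-1}\ee^{-\lambda t}=o(1/\omega)$ as $t\to\infty$. The remainder terms below may depend on the solution and on all parameters.

Differentiating the convolution in (A3) and using (\ref{eq:speed}) gives
\[
|\dot e_i^f|\le gC_1X_{i+1}+\mathcal O(\ee^{-\lambda t}).
\]
This also holds for $\mu=0$. For $i<r$ we have $\psi_i'\le2\omega$ and $|\partial_t\psi_i(\sigma_i)|\le\psi_i(2X_i)\le12X_{i+1}$. Hence
\[
|\dot\sigma_{i+1}|\le|\dot e_{i+1}^f|+2\omega|\dot\sigma_i|+12X_{i+1}.
\]
Iterating, and using Lemma~\ref{lem:env}(v) and $\Res_{j+1}\le\omega\Res_j$, we get
\begin{equation}
|\dot\sigma|\le C\sum_{j=1}^r\omega^{r-j}X_{j+1}+o(1/\omega)\le C\omega^{r-1}\Res_1+o(1/\omega).\label{eq:sdot}
\end{equation}
Under the hypothesis of (b), there is $a>0$ with $|\dot\sigma|\le\delta_\varrho-a$ for large $t$. By (\ref{eq:reach}), $d|\tilde\sigma|/dt\le-a$ at such times whenever $\tilde\sigma\neq0$. So $\tilde\sigma$ reaches zero in finite time and stays there. This proves (b).

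Under the hypotheses of (c), $\omega^{r-1}\Res_1=L/\omega$, so (b) applies. Once $\hat\sigma=\sigma$, equations (\ref{eq:syn}), (\ref{eq:P1}) and (\ref{eq:phis}) give
\[
|\dot u|\le\phi'(\sigma)|\dot\sigma|+2E+16\Omega E\le C(\omega+\phi_cS)(|\dot\sigma|+E).
\]
Here $|\dot\sigma|+E\le CL/\omega+o(1/\omega)$ by (\ref{eq:sdot}), and $\phi_cS\le CqL+o(1)$. As $\omega\ge1$, (\ref{eq:rate}) follows. By (\ref{eq:c1}), $\dot u$ is also bounded on finite intervals, so $u$ is Lipschitz. \qed

\section{Auxiliary Functions and Envelope Bounds}\label{ap:aux}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
For $v>0$, put $T:=(v/\phi_a^2)^{1/n_i}$ and $J:=v/(\delta+T)$. Since $n_i\ge2$,
\[
\frac{vJ'}{J}=1-\frac{T}{n_i(\delta+T)}\in[\tfrac12,1],\qquad
\frac{\partial_tJ}{J}=\frac{-\dot\delta}{\delta+T}\in[0,1].
\]
Also $J'\to1/\delta$ as $v\to0$. On $v>0$, $\psi$ is a nonnegative combination of $J$, $v$ and $v^2$, with a positive linear term. This gives the first sentence of the lemma and (\ref{eq:P1}). Integrating (\ref{eq:P1}) gives (\ref{eq:P2}).

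For $0<v\le2X$, (\ref{eq:P2}) gives
\begin{equation}
\psi(v)\le4\psi(X)\sqrt{v/(2X)}.\label{eq:root}
\end{equation}
Hence $\psi'(v)\le8\psi(X)/\sqrt{2Xv}$. The integral of $|v|^{-1/2}$ over an interval of length $b$ is at most $2\sqrt{2b}$, and (\ref{eq:P3}) follows.

Finally, $\phi(v)^2/(2v)\le\phi_2(v)\le2\phi(v)^2/v$ for $v>0$. The upper bound and (\ref{eq:root}) give $|\phi_2|\le16E^2/S$ on $[-2S,2S]$. If $v\le2S$ and $\phi(v)\ge E/2$, the lower bound gives $\phi_2(v)\ge E^2/(16S)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:env}]
Positivity follows from $R>0$, and regularity from the implicit function theorem.

(i) Since $0\le\dot\omega\le\lambda\omega$, we have $-\lambda E\le\dot E\le0$. Differentiating the equation that defines $X_i$ gives
\[
\frac{X_i\psi_i'(X_i)}{\psi_i(X_i)}\,\frac{\dot X_i}{X_i}=\frac{\dot X_{i+1}}{X_{i+1}}-\frac{\partial_t\psi_i(X_i)}{\psi_i(X_i)} .
\]
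By downward induction, $\dot X_i\le0$ and $|\dot X_i|/X_i\le2(|\dot X_{i+1}|/X_{i+1}+1)$. These ratios are therefore at most $3\cdot2^r-2\le\Lambda$. The bound on $\dot\Omega/\Omega=\dot E/E-\dot S/S$ follows.

(ii) Write $h_i$ for $h_i(X_i)$. Then $\Omega_i=l_ih_i/3$ for $i<r$, and $\Omega_r\ge h_r$. So $\Omega_i\ge\ell^{\,r-1}\phi_b/3\ge\Omega_*$.

For the second bound it suffices to prove $h_i\le2h_{i+1}$. This is clear if $h_i\le2\phi_b$. Otherwise, with $T_i:=(X_i/\phi_a^2)^{1/n_i}$, we have $h_i\le2/T_i$, and so $\Omega_iT_i\le1$. Then
\[
T_{i+1}^{\,n_i-1}=\Omega_iT_i^{\,n_i}\le T_i^{\,n_i-1},
\]
which gives $h_{i+1}\ge h_i$.

(iii) Write $\Omega=\phi_b+b+\phi_cS$ with $b:=1/(\delta+\sqrt S/\phi_a)$. If $\omega_L=\phi_b$, or if $\sqrt S\le\phi_a\delta$, then $\Omega\ge\omega_L/2$. In that case $\Omega E\ge KL/2\ge64L/\kappa$. In the remaining case, $\phi_a^2\ge C_0L$ and $b\ge\phi_a/(2\sqrt S)$. Then $\Omega E=\Omega^2S\ge\phi_a^2/4\ge64L/\kappa$.

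For the second inequality, assume $\mu>0$. By (\ref{eq:cond}), $\mu\le1$, so $\phi_cS^2\le E\le K(R+L+\phi_a^2)$. Since $\phi_c=0$ when $q=0$, (\ref{eq:cond}) yields
\[
\mu(\phi_b+\phi_cS)\le\big(1+\sqrt{K\phi_c}\big)c=\gamma/2 .
\]
It remains to show $\mu b\le\gamma/2$. This is clear if $b\le\phi_b+\phi_cS$. If $\chi=0$, then $\mu b\le\mu/\delta\le c\le\gamma/2$. Otherwise $\chi=1$ and $\Omega\le2b$. Using $b^2S\le\phi_a^2$, we get
\[
K\phi_a^2\mu\le E\le2bS\le2\phi_a^2/b ,
\]
so $\mu b\le2/K\le\gamma/2$.

(iv) By (\ref{eq:P2}), $\psi_i(av)\le a^2\psi_i(v)$ for $a\ge1$ and $v>0$. Also $X_{i+1}\le\psi_i(X_i)$. So $X_1(0)<M\rho_0$ would imply $E(0)<M^{2^r}R\le KR$, which is false. By (ii), $X_i\ge X_1$ for all $i$.

(v) For $1\le i\le r+1$, with $n_{r+1}:=1$, put
\[
Z_i:=\max\left\{L/\omega_L^{\,n_i},\ \ \chi\phi_a^2(\delta+\mu)^{n_i},\ \ R\,\ee^{-\lambda t}\right\}.
\]
We check that $Z_{i+1}\le(2/l_i)\psi_i(Z_i)$, by bounding $h_i$ at each of the three entries of $Z_i$.
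\begin{itemize}
\item At the first entry, $h_i\ge\omega_L/2$. This is clear if $\omega_L=\phi_b$. Otherwise $L\le\phi_a^2$, so the root in $h_i$ is at most $1/\omega\le\delta$.
\item At the second entry, if $\chi=1$, then $h_i\ge1/(2(\delta+\mu))$.
\item At the third entry, $h_i\ge1$.
\end{itemize}
If $X_{i+1}\le aZ_{i+1}$ with $a\ge1$, it follows that $\psi_i(X_i)\le(6a/l_i)\psi_i(Z_i)$. Then $X_i\le(6a/l_i)^2Z_i$ by (\ref{eq:P2}). Since $E\le3KZ_{r+1}$, downward induction proves (v).
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{ap:low}

For a bounded signal $v$, define the forward average
\[
\langle v\rangle_t:=\frac1\mu\int_0^\infty\ee^{-\tau/\mu}v(t+\tau)\,d\tau .
\]
If $\dot v$ is bounded too, integration by parts gives
\begin{equation}
\langle v\rangle_t=v(t)+\mu\langle\dot v\rangle_t.\label{eq:parts}
\end{equation}
Let $u$ be bounded. Take the Laplace transform of the actuator equation from time $t$ onwards, at $s=1/\mu$. Since $G(1)=0$, the forced response contributes nothing. So $\langle u_p\rangle_t$ is a linear function of the actuator state at time $t$, whatever the future command.

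\medskip\noindent{\bf Part A: Accuracy}\medskip

Applying (\ref{eq:parts}) $r-j$ times gives
\[
\langle e^{(j)}\rangle_t=I(t)+\mu^{r-j}\langle d\rangle_t,
\]
where $I(t)$ is a linear function of the plant and actuator states at time $t$. Put $t_k:=2k\mu$ and define recursively
\[
d(t_k+\tau):=\varsigma_kL\min\{\tau,\,2\mu-\tau\},\qquad0\le\tau\le2\mu,
\]
with $\varsigma_k\in\{-1,1\}$ chosen so that $\varsigma_kI(t_k)\ge0$. This is well defined because, by causality, $I(t_k)$ depends only on $d$ over $[0,t_k]$. The resulting $d$ is bounded and has Lipschitz constant $L$. Direct integration gives
\begin{align*}
\varsigma_k\langle d\rangle_{t_k}&=L\mu(1-\ee^{-1})^2\sum_{n\ge0}\varsigma_k\varsigma_{k+n}\ee^{-2n}\\
&\ge L\mu(1-\ee^{-1})^2\Big(1-\frac1{\ee^2-1}\Big)>\frac{L\mu}3 .
\end{align*}
Thus $\sup_{t\ge t_k}|e^{(j)}(t)|\ge L\mu^{r+1-j}/3$ for every $k$, which proves (a).

\medskip\noindent{\bf Part B: Domain of Attraction}\medskip

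Suppose that $u$ and $x$ are bounded, and let $v:=y^{(r-1)}$. Then $\dot v=u_p+v^2$ and $\langle u_p\rangle_0=0$. By (\ref{eq:parts}),
\[
v(0)=\langle v-\mu v^2\rangle_0\le1/(4\mu),
\]
which proves (b).

\medskip\noindent{\bf Part C: Smoothing Parameter}\medskip

Near the origin $|\dot\sigma|<\delta_\varrho$, so the relay value needed to keep $\tilde\sigma=0$ lies in $[-\varrho,\varrho]$. Small solutions of the system formed by (\ref{eq:ex}) and (\ref{eq:syn}), with $\hat\sigma=\sigma$, are therefore closed-loop solutions. This system is $C^1$, because $v\phi''(v)\to0$ as $v\to0$.

In its linearization, $\sigma=Q(s)y$, where the polynomial $Q$ has positive coefficients and $Q(0)=l_1\cdots l_{r-1}\,\omega^{r-1}$. Every positive zero of
\[
P(s):=s^{r+1}+G(\mu s)(\omega s+\kappa\omega^2)Q(s)
\]
is an eigenvalue. We have $P(0)>0$. Since $G(2)=-1/4$ and $\omega\ge1/\delta$,
\[
P(2/\mu)\le(2/\mu)^{r+1}-\tfrac14\,\kappa\,l_1\cdots l_{r-1}\,\delta^{-(r+1)} .
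\]
This is negative when $(\mu/\delta)^{r+1}>2^{r+3}/(\kappa\,l_1\cdots l_{r-1})$. The linearization then has a positive eigenvalue, and (c) follows from Lyapunov's indirect method. \qed

\end{document}
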